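# FedAvg Inverts the Neural Tangent Kernel: Spectrum and Loss Curve on a Random Split

Claude

*Autonomous unpublished manuscript*

## Abstract

On a wide ReLU network, one round of federated averaging (FedAvg) acts on the training residual through an asymmetric Gram matrix. When clients take many local steps, this matrix is far from the neural tangent kernel (NTK) $H$, even at infinite width. We determine its slow eigenvalues, and the resulting loss curve, when a fixed dataset is split at random among $N$ clients.

The spectrum is inverted. Up to a factor $1+o(1)$, the smallest eigenvalues are the reciprocals of the *largest* eigenvalues of a diagonal rescaling of $H$, each repeated $N-1$ times. Under a mild condition on the inputs, the asymptotic rate is therefore of order $1/\operatorname{tr}H^{-1}$ and does not depend on $N$. Instead, $N$ sets the height of the loss curve. Up to explicit errors, the loss is $N-1$ times a curve obtained by evolving the leave-one-out residuals under the inverse kernel.

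We also show that eigenvalues can be exponentially misleading. For random points on a circle, they predict a loss $O(t^{-1/3})$ after $t$ rounds, while the expected loss is $\Omega(1/\log t)$.

## 1 Introduction

In FedAvg [MMR+17], each of $N$ clients takes $K$ gradient steps of size $\eta$ on its own data, and a server averages the results. Huang, Li, Song and Yang [HLSY21] analyzed this algorithm on wide two-layer ReLU networks. They found that the dynamics are driven by an asymmetric Gram matrix. They controlled it by keeping the local training time $\tau=\eta K$ below $O(\lambda/(\kappa n^2))$, where $n$ is the sample size and $\lambda,\kappa$ are the least eigenvalue and condition number of the NTK. A round is then close to one centralized gradient step of size $\tau/N$, so the number of rounds is proportional to $N$.

Their experiments split a fixed dataset among more and more clients, and the loss does fall more slowly. But these experiments use several local epochs per round, which the theory does not cover. With that much local work, the Gram matrix is no longer a small perturbation of the NTK. This leads to our first question:

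> *What is the spectrum of the asymmetric Gram matrix when clients train for a long time, and where does $N$ enter it?*

For a symmetric Gram matrix, the eigenvalues determine the loss on random labels. So we also ask:

> *Do the eigenvalues of the asymmetric Gram matrix still predict the loss?*

**Contributions.** We answer both questions for a uniformly random split.

- We find the slow eigenvalues with their leading constants (Theorem 4.1). The number of clients changes their multiplicity and, to first order, not their values. This gives the exact asymptotic rate (Corollary 4.3).
- We approximate the residual vector itself, for every label vector (Theorem 4.2). On evenly spread inputs of intrinsic dimension $p$, the loss follows the two-sided law $(N-1)t^{-p/(p+1)}$, however smooth the labels are (Corollary 4.4).
- We prove that on a natural distribution the loss decays at most logarithmically, although the spectrum predicts a power law (Theorem 4.5).

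**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Section 5 explains the ideas, Section 6 derives the central identity, and Section 7 discusses limitations. The appendix completes all proofs.

## 2 Related Work

**Federated learning on wide networks.** After [HLSY21], convergence was proved for deep networks [DKM22, SKZ+23]. Jian and Liu [JL25] showed that wide FedAvg linearizes, and solved its dynamics when terms of order $\tau^2$ can be neglected. Su, Xu and Yang [SXY23] derived the kernel recursion (1) below and bounded its spectrum by comparison with that of $H$. These works give upper bounds on the number of rounds, or treat little local work. Recent minimax results under interpolation [NDDG26] concern worst-case convex problems. We determine the behavior on a given dataset.

**Block methods for linear systems.** As $K\to\infty$, linearized FedAvg becomes the method of averaged projections, or damped block Jacobi [JWJ23, ZVM24]. Velasevic et al. [VPBA23] bound its rate through the angles between the clients' subspaces. Their bounds apply when these subspaces are nearly orthogonal, whereas a random split makes them nearly intersect.

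The closest precedent is due to Mendler-Dünner and Lucchi [ML20]; see also [TVW+17]. For a matrix whose off-diagonal entries are all equal, they show that the slowest block Jacobi modes are the $N-1$ contrasts between blocks. Theorem 4.1 shows that this example is the simplest case of a law for general kernel matrices.

**Tools.** Bounding an NTK through Hadamard powers follows [OS20, NMM21]. The leave-one-out formula is classical [Rip99], and our error terms are ridge leverage scores [AM15]. The proof of Theorem 4.5 was suggested by Bouchaud's trap model [Bou92].

## 3 Problem Formulation

**Notations.** Norms are Euclidean or spectral, and $\circ$ is the entrywise product. The constants $C,c_0$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Throughout, $2\le N\le n$ and $0<\delta\le1/2$.

### 3.1 Preliminaries

**Setup.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct unit vectors with last coordinate $1/\sqrt2$, which is the usual way to include a bias [ALS19]. In particular $x_i^\top x_j\ge0$. The labels satisfy $|y_i|\le1$. Put
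$$\Delta_{ij}=\|x_i-x_j\|,\qquad \Delta_i=\min_{j\ne i}\Delta_{ij},\qquad \Delta=\min_i\Delta_i,\qquad \Lambda=\log\frac{2n}{\delta\Delta}.$$
The network is $f(u,x)=m^{-1/2}\sum_{h=1}^m a_h\max\{u_h^\top x,0\}$, with fixed random signs $a_h$ and $u_h(0)\sim\mathcal N(0,I)$.

**Random split.** Before training, each sample $i$ is given to an independent uniform client $c(i)\in[N]$. Let $S_c$ be the set of samples of client $c$.

**Local update and aggregation.** In each round, client $c$ starts from the server weights and takes $K$ gradient steps of size $\eta\le2/n$ on $\frac12\sum_{i\in S_c}(f(u,x_i)-y_i)^2$. The server takes the plain average of the $N$ results. We assume $\tau=\eta K\ge1$ and put no upper bound on $K$.

### 3.2 NTK Analysis

The NTK is $H_{ij}=x_i^\top x_j(\pi-\arccos x_i^\top x_j)/(2\pi)$, and $\lambda=\lambda_{\min}(H)$ is positive by Lemma C.1. Let $D_{ij}=H_{ij}\mathbf 1_{c(i)=c(j)}$. In the linearized network, a local step multiplies the local residuals by $I-\eta D$. So the residual after $t$ rounds is
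$$r(t)=(I-A)^t r(0),\qquad A=\frac1N HL,\qquad L=\eta\sum_{k<K}(I-\eta D)^k,\tag{1}$$
where $r(0)_i=y_i-f(u(0),x_i)$ does not depend on the split.

The matrix $A$ is the asymmetric Gram matrix of one round. It is self-adjoint for the inner product $v^\top H^{-1}v'$, and Lemma 6.1 shows that its eigenvalues satisfy $0<\alpha_1\le\dots\le\alpha_n\le1$. The worst-case asymptotic contraction per round is $1-\alpha_1$.

We state our results for (1). Theorem E.1 shows that a network of polynomial width, independent of $K$, follows (1) in all rounds up to any prescribed additive error.

**Definition 3.1 (Rescaled kernel).** Let $w_i=(H^{-1})_{ii}$, $W=\operatorname{diag}(w_i)$, and
$$G=W^{1/2}HW^{1/2},\qquad \rho=W^{-1}H^{-1}r(0),\qquad P_t=(I+W^{-1}H^{-1})^{-t}.$$
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $G$.

None of these objects depends on $N$, $K$ or the split. The entry $\rho_i$ is the leave-one-out residual: the error at $x_i$ of the kernel interpolant of the other entries of $r(0)$. The matrix $P_t$ performs $t$ implicit, diagonally preconditioned gradient steps with kernel $H^{-1}$.

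Our errors are measured by
$$\theta_i(t)=[G(G+t)^{-1}]_{ii}+\frac1{\lambda\tau t},\qquad \varepsilon(t)=\omega\log(n/\delta)\sqrt{N\max_i\theta_i(t)},\qquad \omega=\|G^{-1}\|.$$
Since $G^{-1}$ has unit diagonal, $\omega\ge1$. Lemma C.1 gives $\omega\lesssim\sqrt\Lambda$ for every dataset in every dimension.

## 4 Our Results

The first two theorems hold for any positive definite $H$ with $\eta\|H\|\le1$. Probabilities refer to the split.

**Theorem 4.1 (Inverted spectrum).** Let $t>0$ satisfy $\varepsilon(t)\le c_0$. With probability at least $1-\delta$, for all $j\in[n]$ and $k=\lceil j/(N-1)\rceil$,
$$\Big|\frac1{\alpha_j}-1-\mu_k\Big|\le C\varepsilon(t)(\mu_k+t).$$

Thus every eigenvalue $\mu_k\ge t$ produces $N-1$ eigenvalues of $A$ that equal $1/(1+\mu_k)$ up to relative error $O(\varepsilon(t))$.

To describe the trajectory, assume $r(0)\neq0$ and define
$$\hat r(t)_i=\sum_j(P_t)_{ij}\big(N\mathbf 1_{c(i)=c(j)}-1\big)\rho_j,$$
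$$\Phi(t)=\sum_i\rho_i^2\|P_te_i\|^2,\qquad \Psi(t)=\log(1/\delta)\sum_i\frac{w_i}{w_{\min}}\theta_i(t)\rho_i^2.$$

**Theorem 4.2 (Loss curve).** Let $t\ge3$ be an integer with $\varepsilon(t)\le c_0$. With probability at least $1-\delta$,
$$\|r(t)-\hat r(t)\|^2\le C\varepsilon(t)^2N\Psi(t),\qquad \Big|\|r(t)\|^2-(1+\zeta)(N-1)\Phi(t)\Big|\le C\varepsilon(t)N\Psi(t).$$
Here $\zeta\ge-1$ is a function of the split with $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2\le\frac2{N-1}\min\Big\{1,\frac{\|P_t\|^2\|\rho\|_\infty^2}{\Phi(t)}\Big\}.$$

We now specialize to the ReLU kernel. Let $n_*=\sum_i\Delta/\Delta_i\le n$. This number is large unless a few near-duplicate inputs dominate $\sum_i1/\Delta_i$.

**Corollary 4.3 (Exact rate).** If $N\Lambda^4\le c_0n_*$, then with probability at least $1-\delta$,
$$\frac1{\alpha_1}=\Big(1\pm C\Lambda^2\sqrt{N/n_*}\Big)\mu_1.$$
Moreover,
$$\tfrac18\operatorname{tr}H^{-1}\le\mu_1\le\tfrac12\operatorname{tr}H^{-1},\qquad \tfrac12\sum_i\Delta_i^{-1}\le\operatorname{tr}H^{-1}\le C\sqrt\Lambda\sum_i\Delta_i^{-1}.$$

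For comparison, [HLSY21] needs order $N\kappa n^2/\lambda^2$ rounds per constant factor of accuracy. Comparing $A$ with $H$ gives only $1/\alpha_1\le N(\|D\|+1/\tau)/\lambda$, and this bound is at least of order $n/\lambda$. The true value replaces $1/\lambda$ by the average eigenvalue of $H^{-1}$. To first order it is the same for all $\tau\ge1$ and all $N\ll n_*/\Lambda^4$.

The hypothesis is mild. For uniform random points on a sphere of fixed dimension $p\ge2$, a union bound gives $\Delta\gtrsim_p n^{-2/p}$ with probability $0.99$. By packing, half of the points have $\Delta_i\lesssim_p n^{-1/p}$. Hence $n_*\gtrsim_p n^{1-1/p}$.

Call the inputs *$(p,B)$-regular* if
$$B^{-1}(R/\Delta)^p\le|\{j:\Delta_{ij}\le R\}|\le B(R/\Delta)^p\qquad\text{for all } i \text{ and all } \Delta\le R\le2.$$
Maximal separated subsets of a compact $p$-dimensional manifold are examples.

**Corollary 4.4 (One power law for all labels).** Let the inputs be $(p,B)$-regular, $\tau\ge1/\lambda$ and $\beta=p/(p+1)$. Suppose $3\le t\le n^{1+1/p}$ and $Nt^{-\beta}\log^2(n/\delta)\le c_0$. For every fixed $r(0)\ne0$, with probability at least $1-\delta$,
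$$\|r(t)\|^2=\Big(1+\zeta\pm C\log^2(n/\delta)\sqrt{Nt^{-\beta}}\Big)(N-1)\Phi(t),\qquad \Phi(t)\asymp t^{-\beta}\|\rho\|^2.$$
The constants depend only on $p$ and $B$.

So more clients raise the loss curve without changing its shape. Up to constants, the labels enter only through their leave-one-out error. The power law holds even when $r(0)$ is the top eigenvector of $H$, which one centralized gradient step can remove.

Finally we turn to the second question. If $A$ were symmetric, random sign labels would give $\mathbb E\|(I-A)^ty\|^2=\mathbb E\sum_j(1-\alpha_j)^{2t}$.

**Theorem 4.5 (Eigenvalues can mislead exponentially).** Let $N=2$ and $\tau\ge1/\lambda$. Let $x_i=(\cos\phi_i,\sin\phi_i,1)/\sqrt2$ with independent uniform angles, and let the labels be independent random signs. For $C\le t\le n^2$, with expectation over all the randomness,
$$\frac1n\,\mathbb E\sum_j(1-\alpha_j)^{2t}\lesssim t^{-1/3},\qquad\text{but}\qquad \frac1n\,\mathbb E\|r(t)\|^2\gtrsim\frac1{\log t}.$$

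## 5 Techniques Overview

The matrix $A$ depends on the split through the inverses of $N$ random submatrices, and it is not close to its mean. We work with $A^{-1}$, which is essentially *quadratic* in the client indicators. It factors through a larger space, whose elements assign one function to each client, with sum zero over the clients.

Exchanging the order of the factors gives a symmetric matrix $Q$ on that space, and $Q$ does concentrate. Averaging over the split removes the off-diagonal part of $H^{-1}$, which is why $W$ appears. What remains is $N-1$ copies of $G$.

In words, the slow modes are smooth disagreements between clients. Each client fits its own smooth residual with a small change of weights, and these changes nearly cancel at the server.

The circle behaves differently because $\mathbb E[1/\Delta_i]$ diverges logarithmically. Two very close points on different clients keep the difference of their residuals for a long time. Local training spreads this difference to many neighbors. A single slow mode then carries the loss of many samples.

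## 6 Proof Sketch

We derive the central identity in full and then outline the rest.

For $0<\eta x\le1$, the number $q=(1-\eta x)^K$ is at most $1/(1+\tau x)$. Hence $0\le x/(1-q)-x\le1/\tau$, and so
$$L^{-1}=D+E,\qquad 0\preceq E\preceq I/\tau.\tag{2}$$

Let $z_i=\sqrt N(e_{c(i)}-\mathbf 1/N)$, viewed in $\mathbf 1^\perp\cong\mathbb R^{N-1}$. These vectors are independent and centered, with
$$\mathbb Ez_iz_i^\top=I,\qquad \xi_{ij}:=z_i^\top z_j=N\mathbf 1_{c(i)=c(j)}-1.$$
Let $Z$ have rows $e_i\otimes z_i$, so that $Z(M\otimes I)Z^\top=M\circ\xi$ for every $M$. Put $\tilde E=NW^{1/2}EW^{1/2}$ and $\tilde\rho=W^{1/2}\rho$, and define
$$V=\big[\,Z(G^{1/2}\otimes I),\ \tilde E^{1/2}\,\big],\qquad Q=V^\top G^{-1}V,\qquad \bar Q=(G\otimes I_{N-1})\oplus0_n.$$

**Lemma 6.1 (Factorization).** For $j\in[n]$, the number $1/\alpha_j-1$ is the $j$-th largest eigenvalue of $Q$. For $t\ge2$ and $\chi(q)=q^{t-1}/(1+q)^t$,
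$$W^{1/2}r(t)=V\chi(Q)V^\top\tilde\rho,\qquad W^{1/2}\hat r(t)=V\chi(\bar Q)V^\top\tilde\rho.$$

*Proof.* We have $ND=H+H\circ\xi$. By (2), the matrix $\tilde A=W^{1/2}AW^{-1/2}$ satisfies
$$\tilde A^{-1}=(G+G\circ\xi+\tilde E)G^{-1}=I+VV^\top G^{-1}.$$
This gives the eigenvalues. It also gives $I-\tilde A=V(I+Q)^{-1}V^\top G^{-1}$, so $(I-\tilde A)^t=V\chi(Q)V^\top G^{-1}$. The first identity follows because $G^{-1}W^{1/2}r(0)=\tilde\rho$.

For the second, $\chi(0)=0$ and $G\chi(G)=(I+G^{-1})^{-t}=W^{1/2}P_tW^{-1/2}$. Thus $V\chi(\bar Q)V^\top=W^{1/2}(P_t\circ\xi)W^{-1/2}$. ∎

It remains to replace $Q$ by $\bar Q$. Lemma B.1 shows that $Q+t$ and $\bar Q+t$ agree up to a factor $1\pm C\varepsilon(t)$. Lemma B.2 shows that $\chi$ preserves this relative accuracy, with no loss in the condition number.

## 7 Discussion

With substantial local work on a random split, the late dynamics of FedAvg are governed by the inverse of the NTK. Adding clients multiplies the number of slow modes and leaves their speed unchanged. This is consistent with the ordering of the loss curves observed in [HLSY21], though we have run no experiments.

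Our results concern the training loss in the kernel regime, and we have not optimized the width. They do not cover label-skewed splits. For irregular inputs, the error in Theorem 4.2 is additive and need not be smaller than the main term. We do not prove a matching $O(1/\log t)$ bound on the circle.

# Appendix

**Roadmap.** Appendix A states the probability tools. Appendix B proves Theorems 4.1 and 4.2, Appendix C proves the corollaries, and Appendix D proves Theorem 4.5. Appendix E treats finite width.

## A Probability Tools

**Lemma A.1 (Matrix Bernstein, [Tro12, Theorem 1.6]).** Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+bs/3}\Big).$$

**Lemma A.2 ([Pin94, Theorem 3.5]).** For independent centered vectors in a Hilbert space with $\|X_i\|\le b_i$, we have $\Pr[\|\sum X_i\|\ge s]\le2\exp(-s^2/(2\sum b_i^2))$.

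**Lemma A.3 (Decoupling, [PM95, Theorem 1]).** Let $(z_i)$ be independent and let $(z_i')$ be an independent copy. For functions $f_{ij}$ with values in a Banach space,
$$\Pr\Big[\big\|\textstyle\sum_{i\ne j}f_{ij}(z_i,z_j)\big\|\ge s\Big]\le C\Pr\Big[C\big\|\textstyle\sum_{i\ne j}f_{ij}(z_i,z_j')\big\|\ge s\Big].$$

## B Spectrum and Loss Curve

### B.1 Technical Lemmas

**Lemma B.1.** Let $0\preceq\Pi\preceq I$ have diagonal entries at most $\ell$, and let $U_1=Z(\Pi^{1/2}\otimes I)$. Suppose $\epsilon=\sqrt{N\ell}\log(n/\delta)\le1$. For each fixed symmetric $M$ with diagonal part $M_{\rm d}$, with probability at least $1-\delta/4$,
$$\big\|U_1^\top MU_1-\Pi^{1/2}M_{\rm d}\Pi^{1/2}\otimes I\big\|\lesssim\epsilon\|M\|.$$

*Proof.* Assume $\|M\|=1$ and write $l=\log(n/\delta)\ge1$. By enlarging the constants, each estimate below can be made to fail with probability at most a small multiple of $\delta$. All dimensions are at most $n^2$.

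The rows $\psi_i=\Pi^{1/2}e_i\otimes z_i$ of $U_1$ are independent and centered. They satisfy $\|\psi_i\|^2\le N\ell$ and $\sum_i\mathbb E\psi_i\psi_i^\top=\Pi\otimes I\preceq I$.

*Diagonal part.* The sum $\sum_iM_{ii}\psi_i\psi_i^\top$ has mean $\Pi^{1/2}M_{\rm d}\Pi^{1/2}\otimes I$. Lemma A.1 with $b=\sigma^2=N\ell$ bounds its deviation by $C(\sqrt{N\ell l}+N\ell l)\lesssim\epsilon$. The case $M=I$ gives $\|U_1\|\lesssim1$.

*Off-diagonal part.* By Lemma A.3, it suffices to bound $\sum_i\psi_iv_i^\top$, where $v_i=\sum_{j\ne i}M_{ij}\psi_j'$ is built from an independent copy. Since $\sum_jM_{ij}^2\le1$, Lemma A.2 gives $\max_i\|v_i\|^2\lesssim N\ell l$. Also
$$\Big\|\sum_iv_iv_i^\top\Big\|=\|(M-M_{\rm d})U_1'\|^2\lesssim1.$$
Condition on the copy. The summands $\psi_iv_i^\top$ have norm $O(N\ell\sqrt l)$, and their two variances satisfy
$$\sum_i\|v_i\|^2\,\mathbb E\psi_i\psi_i^\top\preceq CN\ell l\,I,\qquad \sum_i\mathbb E\|\psi_i\|^2\,v_iv_i^\top\preceq CN\ell\,I.$$
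Lemma A.1 bounds the sum by $C(\sqrt{N\ell}\,l+N\ell l^{3/2})\lesssim\epsilon$. ∎

**Lemma B.2.** Let $Q,\bar Q\succeq0$, let $t\ge3$ be an integer, and let $\Sigma=(\bar Q+t)^{1/2}$. If $\|\Sigma^{-1}(Q-\bar Q)\Sigma^{-1}\|\le\epsilon\le1/2$, then
$$\|\Sigma\chi(\bar Q)\Sigma\|\le1,\qquad \|\Sigma(\chi(Q)-\chi(\bar Q))\Sigma\|\lesssim\epsilon.$$

*Proof.* With $x=1/(1+q)$, we have $(q+t)\chi(q)=(1+(t-1)x)(1-x)^{t-1}\le1$. This is the first claim.

For the second, we may assume $Q,\bar Q\succ0$, by adding a small multiple of $I$ to both and passing to the limit. Write $\chi=g_0+g$, where
$$g_0(z)=\frac{z^2}{(z+t)^3}=\frac1{z+t}-\frac{2t}{(z+t)^2}+\frac{t^2}{(z+t)^3}.$$

*The part $g_0$.* Let $X=\Sigma(Q+t)^{-1}\Sigma$ and $Y=t\Sigma^{-2}$. Then $\|X-I\|\le2\epsilon$, $\|Y\|\le1$, and $t^{k-1}\Sigma(Q+t)^{-k}\Sigma=X(YX)^{k-1}$. The same formula holds for $\bar Q$ with $X=I$. So $g_0$ contributes $O(\epsilon)$.

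*The part $g$.* On the sector $|\arg z|\le\pi/4$, we claim that
$$|g(z)|\lesssim\min\{|z|^2/t^3,\ t/|z|^2\}.$$
Indeed,
$$|1+1/z|^t\ge\Big(1+\frac1{\sqrt2|z|}\Big)^t\ge\binom t3(\sqrt2|z|)^{-3},$$
so both $\chi(z)=z^{-1}(1+1/z)^{-t}$ and $g_0(z)$ are $O(|z|^2/t^3)$. Next, $zg(z)=(\frac z{1+z})^t-(\frac z{z+t})^3$. Both powers are within $3t/|z|$ of $1$, because $|1-v^k|\le k|1-v|$ for $|v|\le1$. This proves the claim.

Cauchy's formula on the boundary of the sector now gives
$$g(Q)-g(\bar Q)=\frac1{2\pi \mathrm i}\int g(z)(z-Q)^{-1}(Q-\bar Q)(z-\bar Q)^{-1}\,dz.$$
On this boundary, $|z-q|\ge\max\{|z|,q\}/\sqrt2$ for all $q\ge0$. Hence $\|\Sigma(z-Q)^{-1}\Sigma\|\lesssim1+t/|z|$, and likewise for $\bar Q$. So $g$ contributes at most
$$C\epsilon\int_0^\infty\min\{x^2/t^3,\ t/x^2\}(1+t/x)^2\,dx\lesssim\epsilon.\qquad∎$$

### B.2 Proof of Theorems 4.1 and 4.2

Write $\varepsilon=\varepsilon(t)$, $\Pi=G(G+t)^{-1}$ and $\Sigma=(\bar Q+t)^{1/2}$. Then
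$$U:=V\Sigma^{-1}=[U_1,U_2],\qquad U_1=Z(\Pi^{1/2}\otimes I),\qquad U_2=\tilde E^{1/2}/\sqrt t.$$
Since $w_i\le1/\lambda$, (2) gives $\|U_2\|^2\le N/(\lambda\tau t)\le(\varepsilon/\omega)^2$.

Apply Lemma B.1 to $M=I$, $G^{-1}$ and $W^{-1}$, and Lemma A.2 to $U_1^\top\tilde\rho=\sum_i\tilde\rho_i\psi_i$. Recall that $G^{-1}$ has unit diagonal, and put $b=U^\top\tilde\rho$. With probability at least $1-\delta$, we obtain $\|U\|\lesssim1$ and
$$\|\Sigma^{-1}(Q-\bar Q)\Sigma^{-1}\|=\|U^\top G^{-1}U-(\Pi\otimes I)\oplus0\|\lesssim\varepsilon,\tag{3}$$
$$\|U_1^\top W^{-1}U_1-\Pi^{1/2}W^{-1}\Pi^{1/2}\otimes I\|\lesssim\varepsilon/w_{\min},\tag{4}$$
$$\|b\|^2\lesssim N\log(1/\delta)\sum_i\theta_i(t)\tilde\rho_i^2=Nw_{\min}\Psi(t).\tag{5}$$

**Spectrum.** By (3),
$$(1-C\varepsilon)(\bar Q+t)\preceq Q+t\preceq(1+C\varepsilon)(\bar Q+t).$$
The $j$-th largest eigenvalue of $\bar Q$ is $\mu_{\lceil j/(N-1)\rceil}$. The min-max principle and Lemma 6.1 give Theorem 4.1.

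**Residual.** By Lemma 6.1,
$$r(t)-\hat r(t)=W^{-1/2}U\,\Sigma(\chi(Q)-\chi(\bar Q))\Sigma\,b.$$
Lemma B.2 and (5) give $\|r(t)-\hat r(t)\|^2\lesssim\varepsilon^2N\Psi$. In the same way, $\|\hat r(t)\|^2\lesssim N\Psi$. So $\|r(t)\|^2$ and $\|\hat r(t)\|^2$ differ by $O(\varepsilon N\Psi)$.

**Loss.** Since $\chi(0)=0$, the vector $\Sigma\chi(\bar Q)\Sigma b$ has the form $(v,0)$, with $\|v\|\le\|b\|$. We have $\hat r(t)=W^{-1/2}U_1v$ and
$$(W^{-1/2}\Pi^{1/2}\otimes I)v=\sum_i\rho_i\,P_te_i\otimes z_i.$$
By (4) and (5), $\|\hat r(t)\|^2$ is therefore within $O(\varepsilon N\Psi)$ of the nonnegative number
$$\sum_{i,j}\rho_i\rho_j\langle P_te_i,P_te_j\rangle\,\xi_{ij}=:(1+\zeta)(N-1)\Phi(t).$$
The diagonal terms sum to $(N-1)\Phi(t)$. The variables $\xi_{ij}$ with $i<j$ are centered and pairwise independent, with variance $N-1$. So $\mathbb E\zeta=0$ and
$$\mathbb E\zeta^2=\frac2{(N-1)\Phi^2}\sum_{i\ne j}\rho_i^2\rho_j^2\langle P_te_i,P_te_j\rangle^2.$$
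The last sum is at most $\Phi^2$ by Cauchy–Schwarz. It is also at most $\|\rho\|_\infty^2\sum_i\rho_i^2\|P_t^\top P_te_i\|^2\le\|\rho\|_\infty^2\|P_t\|^2\Phi$. ∎

## C Estimates for the ReLU Kernel

Let $\Gamma_s$ be the matrix with entries $(x_i^\top x_j)^{2s}\le e^{-s\Delta_{ij}^2}$. It is positive semidefinite by the Schur product theorem. The Taylor series of $\arcsin$ gives
$$H=\tfrac14(x_i^\top x_j)_{ij}+\sum_{s\ge1}\gamma_s\Gamma_s,\qquad \gamma_s\asymp s^{-3/2},\qquad \sum_s\gamma_s=\tfrac14.\tag{6}$$
If $\varphi\le\pi/2$ is the angle between $x_i$ and $x_j$, then
$$(e_i-e_j)^\top H(e_i-e_j)=1-\cos\varphi+\frac{\varphi\cos\varphi}\pi\le2\Delta_{ij}.\tag{7}$$

### C.1 Arbitrary Inputs

**Lemma C.1.** We have $w_i\ge1/(2\Delta_i)$ and $H\succeq C^{-1}\Lambda^{-1/2}\operatorname{diag}(\Delta_i)$. Consequently $w_i\lesssim\sqrt\Lambda/\Delta_i$, $\lambda\gtrsim\Delta/\sqrt\Lambda$ and $\omega\lesssim\sqrt\Lambda$.

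*Proof.* The first claim follows from (7) and $1/w_i=\min\{v^\top Hv:v_i=1\}$.

For the second, let $J_i=\lceil C_1\Lambda/\Delta_i^2\rceil$. Fix $s$, and erase the off-diagonal entries of $\Gamma_s$ in every row and column $i$ with $J_i\le s$. This changes $\Gamma_s$ by at most $ne^{-C_1\Lambda}$ in norm. The result is the direct sum of an identity matrix and a principal submatrix of $\Gamma_s$. Hence
$$\Gamma_s\succeq\operatorname{diag}(\mathbf 1_{J_i\le s})-ne^{-C_1\Lambda}I.$$
Now sum with the weights $\gamma_s$. We have $\sum_{s\ge J_i}\gamma_s\gtrsim\Delta_i/\sqrt{C_1\Lambda}$, while $ne^{-C_1\Lambda}\le\Delta e^{-(C_1-1)\Lambda}$. A large constant $C_1$ proves the claim. ∎

*Proof of Corollary 4.3.* We have $\mu_1\le\operatorname{tr}G=\frac12\sum_iw_i$. The last coordinate and (6) give $H\succeq\frac18\mathbf 1\mathbf 1^\top$, so $\mu_1\ge\frac18\sum_iw_i\ge n_*/(16\Delta)$. Lemma C.1 gives the bounds on $\operatorname{tr}H^{-1}=\sum_iw_i$. Finally,
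$$\theta_i(\mu_1)\le\frac{G_{ii}+1/\lambda}{\mu_1}\le\frac2{\lambda\mu_1}\lesssim\frac{\sqrt\Lambda}{n_*}.$$
So $\varepsilon(\mu_1)\lesssim\Lambda^2\sqrt{N/n_*}$. Apply Theorem 4.1 with $t=\mu_1$. The additive $1$ is absorbed because $\mu_1\gtrsim n_*$. ∎

### C.2 Regular Inputs

*Proof of Corollary 4.4.* Constants may now depend on $p$ and $B$. Summing over dyadic shells gives
$$\sum_je^{-\Delta_{ij}^2/R^2}\lesssim(R/\Delta)^p\qquad(R\ge\Delta).\tag{8}$$
It follows that $\sum_{j\ne i}e^{-s\Delta_{ij}^2}\le1/2$ for $s\ge C/\Delta^2$. For such $s$ we have $\Gamma_s\succeq I/2$, so $\lambda\gtrsim\Delta$ by (6). Regularity also gives $\Delta_i\lesssim\Delta$. Therefore $w_i\asymp1/\Delta$ and $\omega\lesssim1$.

Fix $i$ and let $F(t)=[(I+tG^{-1})^{-1}]_{ii}$. We show that $F(t)\asymp t^{-\beta}$ for $1\le t\le n^{1+1/p}$. Put $R=\Delta t^{1/(p+1)}$, so that $\Delta\le R\lesssim1$.

*Upper bound.* We have
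$$F(t)=\min_v\big\{\|v\|^2+(e_i-v)^\top G(e_i-v)/t\big\}.$$
The set $\mathcal B=\{j:\Delta_{ij}\le R\}$ has $|\mathcal B|\gtrsim t^\beta$. Choose $v$ with $W^{1/2}v=\sqrt{w_i}\,\mathbf 1_{\mathcal B}/|\mathcal B|$. By (7) and convexity, $F(t)\lesssim1/|\mathcal B|+w_iR/t\lesssim t^{-\beta}$. This bound holds trivially for $t<1$ as well.

*Lower bound.* Let $H'=\sum_{s\ge R^{-2}}\gamma_s\Gamma_s\preceq H$ and $g=H'e_i$. Then
$$g_i\asymp R,\qquad 0\le g_j\le g_ie^{-\Delta_{ij}^2/R^2},\qquad g^\top H^{-1}g\le g_i.$$
Apply Cauchy–Schwarz to $W^{1/2}g$ and use (8):
$$\frac1{F(t)}\le\frac{g^\top Wg+t\,g^\top H^{-1}g}{w_ig_i^2}\lesssim(R/\Delta)^p+t\Delta/R=2t^\beta.$$

*From $F$ to $P_t$.* Let $\nu$ be the spectral measure of $G^{-1}$ at $e_i$. Since the $w_j$ are comparable,
$$\|P_te_i\|^2\asymp\int(1+x)^{-2t}\,d\nu(x)\le\int(1+tx)^{-1}\,d\nu(x)=F(t).$$
For $a\ge2$, the function $(1+tx)^{-1}-\frac2a(1+tx/a)^{-1}$ is at most $1$, and it is negative for $x>a/t$. Hence
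$$\nu[0,a/t]\ge F(t)-\tfrac2aF(t/a)\ge(C^{-1}-Ca^{\beta-1})t^{-\beta}.$$
Since $\beta<1$, a large constant $a$ gives $\int(1+x)^{-2t}d\nu\ge e^{-2a}\nu[0,a/t]\gtrsim t^{-\beta}$.

Thus $\Phi(t)\asymp t^{-\beta}\|\rho\|^2$. Also $\theta_i(t)\lesssim t^{-\beta}$, so $\Psi\lesssim\log(1/\delta)\Phi$ and $\varepsilon(t)\lesssim\log(n/\delta)\sqrt{Nt^{-\beta}}$. Theorem 4.2 finishes the proof. ∎

## D Random Points on a Circle

We prove Theorem 4.5.

### D.1 Two Energies

Here $x_i^\top x_j=\cos^2((\phi_i-\phi_j)/2)$. The $j$-th Fourier coefficient of $\cos^{4s}(\phi/2)$ is $2^{-4s}\binom{4s}{2s+j}$. It is $O(s^{-1/2}e^{-j^2/(4s)})$, and it is of order $s^{-1/2}$ when $s\ge j^2$. By (6), the kernel has Fourier coefficients of order $1/(1+j^2)$. So its reproducing kernel Hilbert space is the first Sobolev space, with an equivalent norm.

Rescale the circle to length $n$, call the positions $s_i$, and let $\mathcal E(f)=\int(f'^2+n^{-2}f^2)$. Since $\tau\ge1/\lambda$, (2) gives $D\preceq L^{-1}\preceq2D$. Therefore
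$$\|v\|_*^2:=\tfrac1nv^\top H^{-1}v\asymp\min\{\mathcal E(f):f(s_i)=v_i\text{ for all }i\},$$
$$\|v\|_{\rm loc}^2:=\tfrac1nv^\top Lv\asymp\sum_{c=1,2}\min\{\mathcal E(f):f(s_i)=v_i\text{ for }i\in S_c\}.$$

Let $M=I-A$. Since $\langle v,Av\rangle_*=\frac12\|v\|_{\rm loc}^2$ and the spectrum of $A$ lies in $(0,1]$,
$$\|(I-M^t)v\|_*^2\le\min\{\|v\|_*^2,\ t\|v\|_{\rm loc}^2\},\qquad \|M^tv\|_{\rm loc}^2\le\|v\|_*^2/t.\tag{9}$$

### D.2 Counting Eigenvalues

For $2\le R\le n$, cut the circle into equal arcs of length between $R$ and $2R$. Mark the following points:

- every point with a neighbor within distance $1/R$;
- every point of an arc that contains more than $8R$ points;
- one point of each client in each arc where that client has a point.

The expected number of marked points is $O(n/R)$. For the second type this follows from Chebyshev's inequality.

Let $v$ vanish at the marked points. Interpolating by disjoint tents of half-width $1/(2R)$ gives $\|v\|_*^2\lesssim R\|v\|^2$. Each client's interpolant has a zero in every arc where the client has data. So Cauchy–Schwarz on each arc gives $\|v\|^2\lesssim R^2\|v\|_{\rm loc}^2$. Thus $\langle v,Av\rangle_*\gtrsim R^{-3}\|v\|_*^2$.

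By min-max, $\mathbb E\,\#\{j:\alpha_j\le x\}\lesssim nx^{1/3}+1$ for all $x>0$. Integrating against $2te^{-2tx}\,dx$ gives $\mathbb E\sum_je^{-2t\alpha_j}\lesssim nt^{-1/3}+1$. Since $t\le n^2$, the first claim follows.

### D.3 Bounding the Loss from Below

Put $R=\sqrt{t/\log t}$ and $\sigma=1/(C_2\sqrt{t\log t})$. For large $t\le n^2$ we have $R\le n/10$. The constants $C_1,C_2,c_3$ below are fixed in this order, and then $t$ is taken large.

Call $i$ a *trap* if some $i'$ on the other client has $s_{i'}-s_i\in[\sigma/2,\sigma]$, and the remaining $n-2$ points satisfy three conditions:

1. None lies within distance $1$ of $s_i$.
2. The sum of $1/|s_j-s_k|$, over pairs within distance $2R$ of $s_i$ and within distance $1$ of each other, is at most $C_1R\log t$.
3. Each client has at least $c_3R/2$ of them within distance $c_3R$ of $s_i$.

**Traps have probability $\gtrsim\sigma$.** Condition on the positions and clients of $i$ and $i'$. Condition 1 has probability $(1-2/n)^{n-2}\ge e^{-2}$.

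In condition 2, the expected number of pairs closer than $1/t$ is $O(R/t)$. The expected sum over the other pairs is $O(R\log t)$. So condition 2 fails with probability at most $0.01$ when $C_1$ and $t$ are large. Condition 3 fails with probability $O(1/(c_3R))$ by Chebyshev's inequality.

All three conditions therefore hold with probability at least $0.1$. Each $i'$ has the required position and client with probability $\sigma/(4n)$. By condition 1, the events for different $i'$ are disjoint. Hence $\Pr[i\text{ is a trap}]\gtrsim\sigma$.

**A trap has $\|M^te_i\|^2\gtrsim R$.** Define $g_j=\max\{0,1-|s_j-s_i|/R\}$ if $c(j)=c(i)$, and $g_j=0$ otherwise. Then $\|g\|_{\rm loc}^2\lesssim1/R$.

The vector $g-e_i$ has entries in $[0,1]$. It vanishes at $i$, at $i'$, and at distance more than $R$ from $s_i$. Consider its piecewise linear interpolant. Gaps of length at least $1/2$ contribute $O(R)$ to the energy. The gap between $i$ and $i'$ contributes nothing. By condition 1, every other gap that contributes is covered by condition 2. So $\|g-e_i\|_*^2\lesssim R\log t$.

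Let $v=M^te_i$. Writing $e_i=(e_i-g)+g$ and using (9),
$$\|v-e_i\|_*^2\lesssim R\log t+t/R=2\sqrt{t\log t},$$
with a constant independent of $C_2$. Cauchy–Schwarz on the gap between $i$ and $i'$ gives
$$|v_i-v_{i'}-1|^2\lesssim\sigma\sqrt{t\log t}=1/C_2.$$
For large $C_2$, one of $|v_i|$ and $|v_{i'}|$ is therefore at least $1/4$.

Condition 1 gives $\|e_i\|_*^2\lesssim1/\sigma$. By (9), $\|v\|_{\rm loc}^2\lesssim1/(\sigma t)=C_2/R$. For small $c_3$, each client's minimal interpolant of $v$ thus varies by at most $1/8$ within distance $c_3R$ of $s_i$. By condition 3, at least $c_3R/2$ entries of $v$ have absolute value at least $1/8$.

**Conclusion.** The labels are centered, have identity covariance, and are independent of everything else. So
$$\mathbb E\|r(t)\|^2\ge\sum_i\mathbb E\|M^te_i\|^2\gtrsim n\sigma R\asymp n/\log t.\qquad∎$$

## E Finite Width

The following coupling uses the activation-pattern argument of [DZPS19, HLSY21]. We include it because we need it uniformly in $K$.

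**Theorem E.1.** Let $\epsilon\in(0,1)$ and $m\ge\operatorname{poly}(n,1/\lambda,1/\epsilon,1/\delta)$. Let $q(t)$ be the residual of the ReLU network after $t$ rounds. With probability at least $1-\delta$ over the initialization, for every split, every $K\ge1/\eta$ and all $t\ge0$,
$$\|q(t)-r(t)\|\le\epsilon\|r(0)\|.$$

*Proof.* Put $\nu=\epsilon\lambda^4/(4n^3)$ and $R=\nu/(8n)$. By the inequalities of Hoeffding and Markov, the following hold with probability at least $1-\delta$:

- the initial Gram matrix is entrywise within $\nu/(2n)$ of $H$;
- for each $i$, at most $2Rm$ neurons have $|u_h(0)^\top x_i|\le R$;
- $\|r(0)\|^2\lesssim n/\delta$.

Let $\mathcal U$ be the convex set of weights in which every neuron is within distance $R$ of its initial value. For $u,u'\in\mathcal U$,
$$|\langle\nabla f(u,x_i),\nabla f(u',x_j)\rangle-H_{ij}|\le\nu/n.\tag{10}$$
The network is piecewise linear in $u$, so each change of output is an integral of gradients along a segment. We first assume that all iterates lie in $\mathcal U$.

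*One round.* Stack the clients' residuals after $k$ local steps into $q^{(k)}$, with $q^{(0)}=q(t)$. By (10), $q^{(k+1)}=(I-\eta D-\eta F_k)q^{(k)}$, where $\|F_k\|\le\nu\le\lambda/2$. Since $\|I-\eta D\|\le1-\eta\lambda$, summing geometric series gives
$$\eta\sum_{k<K}\|q^{(k)}\|\le\frac2\lambda\|q(t)\|,\qquad \Big\|\eta\sum_{k<K}q^{(k)}-Lq(t)\Big\|\le\frac{2\nu}{\lambda^2}\|q(t)\|.$$
By (10) again, $q(t+1)=q(t)-\frac\eta N\sum_k(H+F_k')q^{(k)}$ with $\|F_k'\|\le\nu$. As $\|H\|\le n/2$,
$$\|q(t+1)-(I-A)q(t)\|\le\frac{2n\nu}{N\lambda^2}\|q(t)\|.\tag{11}$$

*All rounds.* By (2), $\alpha_1\ge a:=\lambda/(Nn)$. In the norm $(v^\top H^{-1}v)^{1/2}$, the map $I-A$ contracts by $1-a$. In the same norm, the relative error in (11) is at most $\sigma a$, where $\sigma=\frac\epsilon2\sqrt{\lambda/n}\le\frac12$. So $q(t)$ contracts by $1-a/2$ per round, and the accumulated error is at most $2\sigma$ times the initial norm. Returning to the Euclidean norm,
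$$\|q(t)\|\le\sqrt{n/\lambda}\,(1-a/2)^t\|r(0)\|,\qquad \|q(t)-r(t)\|\le\epsilon\|r(0)\|.$$

*The iterates stay in $\mathcal U$.* A local step moves a neuron by at most $\eta\sqrt{n/m}\,\|q^{(k)}\|$. So every local or global displacement is $O(Nn^2\lambda^{-5/2}\|r(0)\|/\sqrt m)$, which is less than $R$ for polynomial $m$. The bound for each iterate uses only earlier residuals. Induction over the steps therefore removes the assumption. ∎
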